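# When weakly equivalent Multiple Context-Free formalisms are strongly equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare formalisms obtained from multiple context-free grammars by restricting the dimension and the types of the branching productions. Suppose that every string language of one such formalism, the source, is generated by another, the target. We show that the target can then also reproduce the links between terminals that the source's grammars, in a normal form, introduce together.

More is true in each of three cases: the two formalisms have the same finite dimension; the source can concatenate two tuples of its maximal dimension componentwise; or the target is given only by a bound on dimension and a bound of at least 2 on rank. In these cases every production of the source factorises into productions of the target. Constituents and probabilities are therefore preserved, and inclusion between finite formalisms is decidable. As consequences, we determine up to a constant factor the dimension needed to reduce the rank of a grammar, and show that the well-nested languages are the first level of an infinite hierarchy.

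## 1 Introduction

Arguments about the grammars needed for natural language are often conducted with strings (Shieber, 1985), although the object of interest is structure (Chomsky, 1965; Berwick et al., 2011). Clark (2021) showed that the gap can sometimes be closed. In a class of doubly anchored, well-nested multiple context-free grammars (MCFGs) of dimension 2, the string language determines the grammar, and under a further condition on ambiguity a learner can recover it. That result is relative in two ways: the learner is told which types of production are admissible, and the true grammar is compared only with other grammars of the class.

Do the strings also determine the production types? A theory with different types might generate the same languages, by using more nonterminals or quite different analyses. Joshi (2000) posed a form of this question when he asked how much strong generative power a formalism can gain without gaining weak power. Chiang (2001) answered it under additional constraints on how the two formalisms are related.

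What is known without such constraints consists of particular separations. These include the hierarchies by rank for syntax directed translations (Aho and Ullman, 1969), by dimension (Seki et al., 1991), and by rank at a fixed dimension (Rambow and Satta, 1999). The well-nested grammars have been separated from the general ones (Kanazawa and Salvati, 2010) and from a restricted minimalist class (Kanazawa et al., 2011); Duncan et al. (2025) and Yuyama (2026) are recent studies of the limits of general and well-nested MCFGs. A separate literature factorises productions one at a time (Gildea and Štefankovič, 2007; Gómez-Rodríguez et al., 2009; Gildea, 2010). Its lower bounds apply to that method, and leave open whether some unrelated grammar for the same language does better.

Here we treat these questions together, for formalisms that leave non-branching productions unrestricted up to a bound on dimension. Inclusion of string languages always implies inclusion of the sets of *linked* strings, a version of the derivational generative capacity of Becker et al. (1992) (Theorem 1). When inclusion in a finite formalism fails, all of its probabilistic grammars lose a fixed number of bits per word on certain long sentences (Theorem 2). Under any of three conditions, which cover all pairs of formalisms of equal finite dimension, inclusion holds exactly when the dimension does not decrease and the productions factorise one at a time (Theorem 3).

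The difficulty is that the rival grammar is arbitrary. It need not be anchored, and it may be ambiguous. We deal with this by making Clark's double anchors recursive, so that each link carries a long random string. A counting argument in the style of the interchange lemma (Ogden et al., 1985) then forces the rival to respect the links.

## 2 Definitions

We write $\lambda$ for the empty string and $u^R$ for the reversal of $u$. Let $Y$ be a set of positions in a string $w$. A *run* of $Y$ is a maximal interval contained in $Y$. A *boundary* of $Y$ is a place between two positions, or at an end of $w$, with $Y$ on exactly one side. A set with $j$ runs has $2j$ boundaries, and is determined by them. We write $w[Y]$ for the tuple of substrings occupying the runs of $Y$, with $w[\emptyset]=(\lambda)$. An *empty tuple* is one whose components are all $\lambda$.

### 2.1 Grammars

An MCFG has finitely many nonterminals, each with a positive dimension, a start symbol of dimension 1, and finitely many productions

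$$A(\alpha_1,\dots,\alpha_k)\leftarrow B_1(x_{1,1},\dots,x_{1,k_1}),\dots,B_r(x_{r,1},\dots,x_{r,k_r}).$$

The $\alpha_j$ are possibly empty strings of terminals and variables. Every variable occurs exactly once in $\alpha_1\cdots\alpha_k$, and the variables of each $B_i$ occur in order. The number $r$ is the *rank*. These restrictions on variables cost nothing in dimension or rank (Seki et al., 1991; Kracht, 2003).

A production is *branching* if $r\ge2$. Its *type* is obtained from $\alpha_1|\cdots|\alpha_k$ by deleting the terminals and replacing each $x_{i,j}$ by the numeral $i$. We identify types that differ by a renaming of numerals. The dimension of a type is the largest dimension of a nonterminal in the production. A type also denotes the terminal-free operation on tuples that it describes.

**Definition 1.** *A formalism $\mathcal F$ consists of a bound $\dim\mathcal F\in\{1,2,\dots,\infty\}$ and a set of branching types of dimension at most $\dim\mathcal F$. It is finite if both are finite. An $\mathcal F$-grammar is an MCFG whose nonterminals respect the bound and whose branching productions have types in $\mathcal F$. The class of their string languages is $\mathcal L(\mathcal F)$.*

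A grammar $H$ *refines* $G$ if it replaces each production of $G$ by a composition of productions computing the same function, using fresh nonterminals that have one production each. The derivations of $G$ and $H$ then correspond one to one, and every constituent is kept. If the productions of the fresh nonterminals have probability 1, the probabilities of derivations are kept too.

A *padding* is a production

$$A(l_1x_1r_1,\dots,l_kx_kr_k)\leftarrow B(x_1,\dots,x_k),$$

where each $l_j$ and $r_j$ is a terminal or $\lambda$, and not all are $\lambda$. A grammar is in *normal form* if every production is terminal-free or a padding. It is *simple* if, in addition, each padding contains just one terminal.

Every $\mathcal F$-grammar has a simple refinement with the same branching types and maximal dimension. In a component containing a variable, attach the terminals one at a time to the neighbouring arguments, before applying the production. Leave any other component empty, and fill it afterwards.

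### 2.2 Derivation trees

In a derivation of $w$, each node $v$ *covers* a set $Y_v$ of positions. The number of runs of $Y_v$ is at most the dimension of the nonterminal at $v$. Two nodes are *incomparable* if neither dominates the other.

A *linked string* is a string together with a partition of its positions into *links*. A derivation in normal form yields a linked string: the terminals introduced by one use of a padding form one link. For instance, Clark's bilexical production $A(a,b)$ pads an empty pair, and so links $a$ with $b$.

We write $\Lambda(G)$ for the set of linked strings of $G$, and $\Lambda(\mathcal F)$ for the class of these sets as $G$ ranges over the $\mathcal F$-grammars in normal form. A linked string is *derivable in* $\mathcal F$ if it belongs to one of these sets. Names of nonterminals play no part in derivability, so we often treat a derivation as a tree of operations. Erasing some occurrences of terminals from such a tree leaves a derivation in the same formalism.

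Let $Y_1,\dots,Y_j$ be disjoint nonempty sets of positions, with $j\geq2$. To form their *induced type*, replace each position of $Y_i$ by $i$ and every other position by a bar. Then contract adjacent equal symbols and remove any bar at either end. A type $g$ is a *minor* of $h$ if, after an injective renaming of numerals, $g$ is a subsequence of $h$.

**Lemma 1.** *(a) Suppose that a node has a terminal-free production of type $h$, and that the nonempty sets covered by its children are $Y_1,\dots,Y_j$, with $j\ge2$. Then their induced type is a minor of $h$.*

*(b) Every minor of a type in $\mathcal F$ is a composition of terminal-free operations allowed in $\mathcal F$. In particular, if the induced type of $Y_1,\dots,Y_j$ is such a minor, these operations produce $w[Y_1\cup\dots\cup Y_j]$ from the tuples $w[Y_i]$.*

*Proof.* (a) For each run of a set $Y_i$, choose the variable that supplies its first position. Two consecutive runs of the union lie in different components, so we can choose a bar of $h$ between them. These choices spell the induced type, in order.

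(b) Supply an empty component for each deleted occurrence of a numeral, and an empty tuple for each numeral deleted altogether. Apply $h$, and concatenate across the deleted bars. Every step other than $h$ is non-branching. Finally, the induced type maps the tuples $w[Y_i]$ to $w[Y_1\cup\dots\cup Y_j]$ by its definition. □

### 2.3 Examples

**Example 1.** The formalism $\mathcal M(d,r)$ has dimension $d$ and contains all types of dimension at most $d$ and rank at most $r$.

**Example 2.** For $k\ge3$, the formalism $\mathcal W_k$ has infinite dimension. It contains the types that have no alternating subsequence $ijij\cdots$ of length $k+1$, where $i$ and $j$ are distinct numerals. The $\mathcal W_3$-grammars are the well-nested grammars.

**Example 3.** A *zip* of dimension $d$ is a type with $d$ components, each equal to $12$ or $21$. The zip $12|21$ is the wrapping operation of tree adjoining grammars. The zip $12|12$ is not well-nested.

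## 3 The problem

A single language need not determine its links. We can generate $\{a^nb^n\mid n\geq0\}$ by iterating $A(axb)\leftarrow A(x)$, which nests them. We can also iterate $A(x_1a,x_2b)\leftarrow A(x_1,x_2)$, which makes them cross. So a formalism might conceivably generate every language of another while always getting some links wrong.

Nor does inclusion always come from factorising productions.

**Example 4.** Let $\mathcal F$ have dimension 2 and the single type $1212$. Let $\mathcal T$ have dimension 4 and the single type $1|2$. In an $\mathcal F$-derivation, each argument of a branching node is built by a chain of non-branching productions. The chain starts from an empty tuple, or from the single string produced by another branching node.

In $\mathcal T$ we can combine the two starting strings by $1|2$, in the order in which they finally occur. We then run the two chains, one after the other, on tuples with at most four components. By induction, every linked string derivable in $\mathcal F$ is derivable in $\mathcal T$. Theorem 1 will give $\mathcal L(\mathcal F)\subseteq\mathcal L(\mathcal T)$, although $\mathcal T$ is well-nested and $\mathcal F$ is not.

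We therefore proceed in two stages. We first show that links can always be preserved, and then give conditions under which constituents can be preserved too. Throughout, $\mathcal F$ is the source formalism and $\mathcal T$ the target.

## 4 Recursive anchors

Let $G$ be in normal form, and let $0$ and $1$ be new terminals. We form $\hat G$ by replacing each padding from $B$ to $A$ with four paddings that use a fresh nonterminal $A'$. Two are copies of the original, one from $B$ to $A'$ and one from $A'$ to $A$. The other two lead from $A'$ to itself, and have all the terminals replaced by $0$ and by $1$ respectively. If $G$ is an $\mathcal F$-grammar, so is $\hat G$.

Suppose that a derivation of $G$ yields $s$, with links $\ell_1,\dots,\ell_k$. The corresponding derivations of $\hat G$ yield strings $s\langle u_1,\dots,u_k\rangle$, where $u_i\in\{0,1\}^*$. In such a string, a symbol $a$ of $\ell_i$ has become $au_ia$ if it was added on the left of a component, and $au_i^Ra$ if it was added on the right.

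We call the set of these strings the *copy language* $C(s)$, regarding the sides as given with $s$. If $s$ comes from an $\mathcal F$-derivation, then $C(s)\in\mathcal L(\mathcal F)$: take $G$ to have just that derivation.

Let $W_m$ be the subset of $C(s)$ in which every $u_i$ has length $3m$. It has $2^{3km}$ members, each of length $n_m=(3m+2)|s|$. A *thread* is the set of positions holding the copies of one bit of one $u_i$. A set of positions, or a node covering that set, *cuts* a thread if it contains some but not all of it.

**Lemma 2.** *Suppose that a string in $W_m$ has a simple $\mathcal T$-derivation, with productions of rank at most $\rho$, in which every node cuts at most $K$ threads. If*

$$27k^3\big((\rho+1)K+1\big)<m,\tag{1}$$

*then $s$ is derivable in $\mathcal T$.*

*Proof.* The *region* of a thread is the smallest connected set of nodes containing those that introduce its positions. Its *top* is its highest node. Every other node of the region cuts the thread. If the region has more than one node, a child of the top cuts the thread. Otherwise the thread is the single position introduced at the top. Hence a node belongs to at most $(\rho+1)K+1$ regions.

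Divide the threads of each $u_i$ into three consecutive groups of $m$. Choose one thread from each of the $3k$ groups, uniformly and independently. Consider groups $a,b,c$ with $a\notin\{b,c\}$, allowing $b=c$. Given the choices in $b$ and $c$, the least common ancestor of their tops is a fixed node. It lies in the region chosen in $a$ with probability at most $((\rho+1)K+1)/m$. By (1), there is a choice for which this happens for no triple of groups. Fix such a choice.

Erase all positions outside the chosen threads, and call the remaining string $w$. Each symbol of $s$ is now represented by three adjacent positions. The middle one belongs to a *middle* thread and the other two to *outer* threads. Label the middle position with the original symbol of $s$.

The chosen regions are disjoint. Indeed, if two connected subtrees meet, then the top of one belongs to the other, and this is excluded by the case $b=c$. Moreover, at most one of the subtrees hanging below a chosen region covers any positions of $w$. Otherwise two of them would each contain another chosen region, and the least common ancestor of those two tops would lie in the first region.

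Call a node *clean* if it is the top of a chosen region or lies outside all of them. A clean node covers a union of threads. We show by induction that, for each clean $v$, the tuple $w[Y_v]$ can be built in $\mathcal T$ so that each middle thread is introduced by one padding and each outer thread by one non-branching production.

If $v$ lies outside the regions, it introduces nothing and its children are clean. Lemma 1 applies if two or more children cover nonempty sets. Otherwise there is nothing to do.

If $v$ is the top for a thread $\theta$, then $Y_v=Y\cup\theta$, where $Y$ is empty or is covered by a clean descendant. Both $Y$ and $Y_v$ have at most $\dim\mathcal T$ runs. One non-branching production therefore takes $w[Y]$ to $w[Y_v]$, which suffices if $\theta$ is outer. If $\theta$ is a middle thread, there are two cases.

- One of the two neighbouring outer threads is contained in $Y$. Each position of $\theta$ then adjoins its own end of a run of $Y$. Pad those ends, and concatenate any components that now touch.
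- Both neighbouring threads are disjoint from $Y$. Each position of $\theta$ is then a run of $Y_v$ by itself. Create empty components in those places, and pad them.

The root is clean, so we obtain such a derivation of $w$. Erasing the outer threads leaves a normal form derivation of $s$. □

For a grammar $H$, let $\mathcal T_H$ be the finite formalism consisting of its maximal dimension and its branching types. The next proof uses the standard rectangle bound for equality (Kushilevitz and Nisan, 1997).

**Lemma 3.** *Suppose that $C(s)$ is exactly the set of strings generated by $H$ that become $s\langle\lambda,\dots,\lambda\rangle$ when $0$ and $1$ are erased. Then $s$ is derivable in $\mathcal T_H$.*

*Proof.* We may take $H$ to be simple. The *item* of a node consists of its nonterminal and the endpoints of its components. If $H$ has nonterminal set $V$ and dimension $d'$, then strings of length $n_m$ have at most

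$$N=|V|(n_m+1)^{2d'}$$

possible items.

Suppose that $w,w'\in W_m$ have derivations containing the same item. Replace the subtree at that item in the first derivation by the subtree in the second. The resulting string agrees with $w'$ inside the item and with $w$ outside it. Its symbols other than $0$ and $1$ are unchanged, so it belongs to $W_m$. Consequently $w$ and $w'$ agree on every thread cut by the item.

An item that cuts $c$ threads therefore occurs in derivations of at most a fraction $2^{-c}$ of $W_m$. Put $K=\lceil\log_2N\rceil$. The items that cut more than $K$ threads account for at most half of $W_m$, so some string has a derivation with no such item. Since $K=O(\log m)$, inequality (1) holds for large $m$, and Lemma 2 applies. □

## 5 Structural descriptions

Lemma 3 handles one linked string at a time. We now assemble the resulting derivations into a grammar.

Given $G$ in normal form, obtain $G^b$ by following each production $\pi$ with a padding that encloses its $j$th component in brackets $[_{\pi,j}$ and $]_{\pi,j}$, for every $j$. The members of $\Lambda(G^b)$ are the full structural descriptions of $G$, with the brackets of each constituent linked together.

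A string of $G^b$ determines its derivation. The outer brackets name the production, which tells us which inner bracket pairs belong to which argument, and we continue recursively.

We use two standard facts about monadic second-order (MSO) logic. An MSO-definable set of finite trees is recognised by a finite tree automaton (Thatcher and Wright, 1968). The inverse image of an MSO-definable set under an MSO-definable transduction is MSO-definable (Courcelle and Engelfriet, 2012).

**Lemma 4.** *If $\mathcal T$ is finite and every member of $\Lambda(G^b)$ is derivable in $\mathcal T$, then $\Lambda(G^b)$ and $\Lambda(G)$ belong to $\Lambda(\mathcal T)$.*

*Proof.* A linked string belongs to $\Lambda(G^b)$ exactly when the following conditions hold.

- Every link containing a bracket consists of the brackets of a single production $\pi$, once each and in the correct order. Call the intervals from each opening bracket to its closing bracket the *spans* of the link.
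- For each such link there are bracket links for the arguments of $\pi$, labelled by productions with the appropriate left hand sides. If $\pi$ is a padding, there is also a link consisting of its terminals. Their spans and these terminals tile the interiors of the original spans as $\pi$ prescribes.
- The whole string is the span of a link labelled by a production for the start symbol.

Necessity is immediate. Sufficiency follows by induction on the total length of the spans of a link. All three conditions are first-order in the labels, the order of positions and the relation of being linked.

Let $U$ have one nonterminal for each dimension up to $\dim\mathcal T$, and every normal form production allowed by $\mathcal T$ over the alphabet of $G^b$. This is a finite grammar.

The map from its derivation trees to their linked yields is an MSO-definable transduction. A position is a padding node together with one of its boundedly many terminal occurrences, and two positions are linked when their nodes agree. Each production specifies locally how its terminals and the ends of its own and its arguments' components follow one another. The order of positions is reachability in this relation.

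Hence a finite tree automaton recognises the derivations of $U$ whose linked yield lies in $\Lambda(G^b)$. Add its states to the nonterminals, and add a start symbol that rewrites to the accepting states. This gives a $\mathcal T$-grammar, which by hypothesis generates all of $\Lambda(G^b)$. Erasing the brackets gives a grammar for $\Lambda(G)$. □

### 5.1 Identifiability of linked languages

**Theorem 1.** *For any formalisms $\mathcal F$ and $\mathcal T$, the following are equivalent.*

1. $\mathcal L(\mathcal F)\subseteq\mathcal L(\mathcal T)$.
2. $\Lambda(\mathcal F)\subseteq\Lambda(\mathcal T)$.

*If $\mathcal T$ is finite, they are also equivalent to each of the following.*

3. *The copy language of every $\mathcal F$-derivation belongs to $\mathcal L(\mathcal T)$.*
4. *Every linked string derivable in $\mathcal F$ is derivable in $\mathcal T$.*

*Proof.* Statement 2 implies statement 1 by forgetting the links.

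Assume statement 1, and let $G$ be an $\mathcal F$-grammar in normal form. Then $\widehat{G^b}$ is an $\mathcal F$-grammar, so some $\mathcal T$-grammar $H$ generates its language. Since strings of $G^b$ determine their derivations, Lemma 3 applies to $H$ and every $s\in\Lambda(G^b)$. Lemma 4 now gives $\Lambda(G)\in\Lambda(\mathcal T_H)\subseteq\Lambda(\mathcal T)$.

Finally, 1 implies 3 because these copy languages belong to $\mathcal L(\mathcal F)$. Lemma 3 shows that 3 implies 4. For finite $\mathcal T$, Lemma 4 shows that 4 implies 2. □

## 6 Probabilistic MCFGs

A probabilistic MCFG assigns to each nonterminal a distribution over its productions. We write $\mathbb P_H(w)$ for the total probability of the derivations of $w$. A learner that maximises likelihood is free to overgenerate, so one might hope that a large probabilistic grammar could make up for a missing production type. The next theorem limits this possibility.

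**Theorem 2.** *Suppose that $\mathcal T$ is finite and $\mathcal L(\mathcal F)\not\subseteq\mathcal L(\mathcal T)$. Then there are a probabilistic $\mathcal F$-grammar $G$, a constant $\delta>0$, and sets $W_m$ of equiprobable sentences of $G$, of lengths $n_m\to\infty$, with the following property. For every probabilistic $\mathcal T$-grammar $H$ and all sufficiently large $m$,*

$$\frac1{|W_m|}\sum_{w\in W_m}\log_2\frac{\mathbb P_G(w)}{\mathbb P_H(w)}\ge\delta n_m.$$

*Proof.* By Theorem 1, some $s$ is derivable in $\mathcal F$ but not in $\mathcal T$. Use $k$, $W_m$ and $n_m$ as in section 4, and put $M=3km$. Let $\rho\ge1$ bound the ranks in $\mathcal T$, and set $\epsilon=1/(54k^3(\rho+1))$.

We may take $H$ to be simple. For large $m$, inequality (1) holds with $K=\lfloor\epsilon m\rfloor$. By Lemma 2, every derivation of a string in $W_m$ then contains an item that cuts more than $\epsilon m$ threads.

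Fix such an item, covering $Y$ and cutting $c$ threads. For a string $w$ of length $n_m$, let $Q(w)$ be the probability of the derivations of $w$ that contain the item. Since $Y$ is nonempty, each has a unique highest node with that item. Splitting at that node gives

$$Q(w)=p(w\text{ inside }Y)\,q(w\text{ outside }Y)$$

for nonnegative functions $p$ and $q$ with $(\sum p)(\sum q)\le1$.

Partition $W_m$ according to the values $z$ of the cut threads. Each part is a product $I_z\times O_z$ of size $2^{M-c}$. The sets $I_z$ are pairwise disjoint, as are the sets $O_z$. Two applications of the Cauchy–Schwarz inequality give

$$\sum_{w\in W_m}\sqrt{Q(w)}\le2^{(M-c)/2}\sum_z\sqrt{p(I_z)q(O_z)}\le2^{(M-c)/2}.$$

Summing over the at most $N$ items, with $N$ as in Lemma 3, we obtain

$$\sum_{w\in W_m}\sqrt{\mathbb P_H(w)}\le N2^{(M-\epsilon m)/2}.$$

By Jensen's inequality, the mean of $-\log_2\mathbb P_H(w)$ over $W_m$ is at least $M+\epsilon m-2\log_2N$.

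For $G$, take the grammar for $C(s)$ from section 4. Give each loop probability $(1-\eta)/2$ and each exit probability $\eta$. On $W_m$ we have

$$\mathbb P_G(w)=\eta^k\big((1-\eta)/2\big)^M.$$

Choose $\eta>0$ with $-3k\log_2(1-\eta)\le\epsilon/2$. The mean in the theorem is then at least $\epsilon m/2-O(\log m)$. Since $n_m\le5m|s|$, we may take $\delta=\epsilon/(20|s|)$, which does not depend on $H$. □

## 7 Algorithm

We now turn from links to constituents. Regard a type $f$ as a string, and identify a set of numerals with the positions at which they occur.

**Definition 2.** *A type $f$ of rank $r$ factorises over $\mathcal T$ if there is a tree with leaves $1,\dots,r$ such that every internal node has at least two children, and the sets of leaves below those children induce in $f$ a minor of a type in $\mathcal T$.*

**Lemma 5.** *If $\dim\mathcal F\le\dim\mathcal T$ and every type of $\mathcal F$ factorises over $\mathcal T$, then every $\mathcal F$-grammar has a refinement that is a $\mathcal T$-grammar.*

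*Proof.* Pass to normal form. The non-branching productions are already allowed. For a branching production, first concatenate any components of a single argument that are adjacent in its type. Then follow the factorisation, using Lemma 1(b) at each internal node. Finally restore any empty output components. □

For finite $\mathcal F$ and $\mathcal T$ this suggests the following test.

- Reject if $\dim\mathcal F>\dim\mathcal T$.
- For each type $f$ of $\mathcal F$, mark the singleton sets of numerals.
- Whenever two or more disjoint marked sets induce a minor of a type in $\mathcal T$, mark their union. Continue until nothing changes.
- Accept if and only if the set of all numerals has been marked for every $f$.

The test terminates, and accepts exactly when the hypotheses of Lemma 5 hold. Acceptance therefore proves inclusion. It remains to show when rejection disproves it.

## 8 Correctness

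Example 4 shows that some condition is needed. Any one of the following will do.

- **Equal dimension.** $\dim\mathcal F=\dim\mathcal T<\infty$.
- **Zipping source.** $\mathcal F$ has finite dimension $d$ and contains a zip of dimension $d$. The target is arbitrary.
- **Standard target.** $\mathcal T=\mathcal M(d',r')$ for some $d'$ and some $r'\ge2$. The source is arbitrary.

We first give a way to read a factorisation from a derivation.

**Lemma 6.** *Suppose that a normal form $\mathcal T$-derivation has pairwise incomparable nodes $v_1,\dots,v_r$ below a node $v$. Suppose that the symbols of a type $f$ can be assigned, in order, to distinct positions, with each numeral $i$ in $Y_{v_i}$ and each bar outside $Y_v$. Then $f$ factorises over $\mathcal T$.*

*Proof.* Erase all other positions, so that the remaining string can be identified with $f$. Keep the paths from $v$ to the nodes $v_i$. A node on these paths covers exactly the numerals $i$ such that it dominates or equals $v_i$. Where the paths branch, Lemma 1(a) gives the required minor. Suppressing the nodes with only one remaining child gives a factorisation. □

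Let $\beta$ be the padding that adds a symbol at both ends of every component of a tuple. Fix a zip $z$ of dimension $d$. A *$z$-tree* of height 0 is a $d$-tuple of the form $\beta(x)$. A $z$-tree of height $h+1$ is $\beta(z(x,y))$, where $x$ and $y$ are $z$-trees of height $h$. Each subtree has a *root link*, introduced by its last padding. The root link of a parent adjoins the root links of both children, at the two ends of its first component.

The next lemma says that any grammar has to branch in order to build a tall $z$-tree. It uses a familiar obstruction to linear layouts of binary trees: cutting only a few edges cannot separate close to a third of the leaves.

**Lemma 7.** *For every normal form grammar $H$ there is a number $j$ with the following property. Suppose that a linked string in $\Lambda(H)$ contains a $z$-tree of height $h\ge j$, and that a node $v$ of an $H$-derivation covers all of that $z$-tree. Then $v$ has two incomparable descendants, each of which covers all of some subtree of height $h-j$.*

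*Proof.* Let $d'$ bound the dimensions of $H$, and let $\rho\ge2$ bound its ranks. Every node $u$ covers a union of links. Let $\phi(u)$ be the fraction of leaves of the $z$-tree whose root links lie in $Y_u$.

An edge of the $z$-tree that joins a link in $Y_u$ to a link outside it accounts for a boundary of $Y_u$. There are thus at most $2d'$ such edges. Starting from the root, whose contribution is 0 or 1, each such edge adds or removes the fraction of leaves below it. Hence $\phi(u)$ is a sum of $2d'+1$ members of the compact set

$$\{0\}\cup\{\pm2^{-i}\mid i\ge0\}.$$

These sums form a compact set of dyadic rationals. So there is a constant $c>0$, depending only on $d'$, with $|\phi(u)-1/3|\ge c$ for every $u$. Choose $j$ so that $d'2^{-j}<c/\rho$.

Start at $v$, where $\phi=1$, and repeatedly move to a child with the greatest value of $\phi$. We eventually reach $\phi=0$, so some step crosses $1/3$ and loses at least $2c$. A non-branching step loses at most $2^{-h}<c$. The crossing step is therefore at a branching node. That node has two children $u_1,u_2$ with $\phi(u_i)\ge2c/\rho$.

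It follows that each $Y_{u_i}$ meets more than $2d'$ of the $2^j$ subtrees of height $h-j$. Each such subtree occupies $d$ intervals, all of which meet its root link. If the subtree is only partly covered, one of these intervals therefore has a boundary of $Y_{u_i}$ in its interior. At most $2d'$ subtrees can be partly covered, so at least one is wholly covered. □

**Theorem 3.** *Suppose that $\mathcal F$ and $\mathcal T$ satisfy at least one of the three conditions above. Then the following are equivalent.*

1. $\mathcal L(\mathcal F)\subseteq\mathcal L(\mathcal T)$.
2. *$\dim\mathcal F\le\dim\mathcal T$, and every type of $\mathcal F$ factorises over $\mathcal T$.*
3. *Every $\mathcal F$-grammar has a refinement that is a $\mathcal T$-grammar.*

*If the formalisms are also finite, the algorithm of section 7 decides these statements.*

*Proof.* Lemma 5 shows that 2 implies 3, and 3 clearly implies 1. Assume statement 1. By Theorem 1, every linked language of $\mathcal F$ is a linked language of $\mathcal T$.

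Consider a linked string built in $\mathcal F$ using a tuple $\beta(\beta(x))$ of dimension $d$. The links of these two paddings adjoin one another at $2d$ places. In any $\mathcal T$-derivation of the string they are introduced at different nodes, so some node covers exactly one of them. That node has a boundary at all $2d$ places. Hence $d\le\dim\mathcal T$, which proves the condition on dimensions.

Now fix a type $f$ of $\mathcal F$, of rank $r$. In the first two cases, put $d=\dim\mathcal F$ and extend $f$ to an operation $f^+$ on $d$-tuples. It concatenates any surplus components of each argument onto the last one required by $f$, applies $f$, and appends empty components. This operation can be performed in $\mathcal F$.

**Equal dimension.** The node found above now has no other boundaries, so it covers exactly the positions of $\beta(x)$. With $e$ the empty $d$-tuple, let $s$ be the concatenation of the components of

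$$\beta\beta f^+(\beta\beta e,\dots,\beta\beta e).$$

A $\mathcal T$-derivation of $s$ has, for each $i$, a node $v_i$ covering exactly the inner tuple $\beta e$ of argument $i$. It also has a node $v$ covering everything except the outermost link. The nodes $v_i$ are pairwise incomparable and lie below $v$.

Assign the $t$th occurrence of $i$ in $f$ to a position in the $t$th component of the $i$th tuple $\beta e$. Assign the $t$th bar to the position of the outermost link that ends the $t$th component. Lemma 6 shows that $f$ factorises.

**Zipping source.** Let $s_h$ be the concatenation of the components of an outer $z$-tree of height $h$. Each of its leaves has the form $\beta f^+(t_1,\dots,t_r)$, where each $t_i$ is a $z$-tree of height $h$ with leaves $\beta e$. A single $\mathcal F$-grammar generates all the $s_h$, along with their unbalanced variants. Let $H$ be a $\mathcal T$-grammar with the same linked language. Take $j$ from Lemma 7, and consider an $H$-derivation of $s_{jr}$.

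By Lemma 7, two incomparable nodes each cover a whole leaf of the outer tree. At most one of them covers the root link of that tree. Let $v$ be one that does not, and fix a leaf $\beta f^+(t_1,\dots,t_r)$ that it covers.

For each $i$, apply Lemma 7 to $t_i$ through $r$ successive levels, starting at $v$. This gives a family of at least $r$ pairwise incomparable descendants of $v$, each covering a leaf of $t_i$.

We can choose one node $v_i$ from each family so that the choices are pairwise incomparable. Choose a deepest node among all the remaining families, assign it to a family containing it, and discard that family. Each other family contains at most one node comparable with the choice; discard that node too, and repeat. No family is exhausted before its turn.

Assign the $t$th occurrence of $i$ in $f$ to a position in the $t$th component of the leaf covered by $v_i$. Assign the $t$th bar to the last position of the $t$th component of the outer tree. A zip keeps each component of an argument within the corresponding component of the result, so this assignment is in order. The bars lie in the root link, outside $Y_v$. Lemma 6 applies again.

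**Standard target.** Apply $\beta$ to $r$ empty tuples of the dimensions required by $f$. Then apply $f$ and $\beta$, and concatenate. The resulting string has one link for each numeral, and an outer link containing both ends of the string. A set of numerals has the same number of runs here as in $f$.

Take a $\mathcal T$-derivation of this string. For each link, attach a new leaf to the node that introduces it. Viewed without its root, this tree has degree at most $r'+1$.

Each edge divides the links into two sets, and we claim that the side without the outer link has at most $d'$ runs. For a new edge, this follows from $\dim\mathcal F\le d'$. For an original edge, that side is either a set $Y_u$, or the complement of a set $Y_u$ containing both ends of the string. Such a complement has fewer runs than $Y_u$.

Root the tree at the leaf for the outer link. Remove that leaf and all branches containing no link, and suppress the nodes with one child. Every induced type has rank at most $r'$ and dimension at most $d'$, so the result is a factorisation over $\mathcal M(d',r')$. □

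### 8.1 Hierarchies

Rambow and Satta (1999) showed that rank can be reduced at the expense of dimension. We can now determine the price, allowing arbitrary changes of grammar. The use of random permutations to obtain productions that are hard to factorise follows Gildea and Štefankovič (2007).

**Corollary 1.** *For $d,r,r'\ge2$, the least $d'$ such that $\mathcal L(\mathcal M(d,r))\subseteq\mathcal L(\mathcal M(d',r'))$ is computable, and satisfies*

$$\max\Big\{d,\frac{dr}{600r'}\Big\}\le d'\le d\Big\lceil\frac r{r'}\Big\rceil.$$

*Proof.* For the upper bound, divide the numerals into at most $r'$ groups of size at most $\lceil r/r'\rceil$. Build each group by binary steps, and then combine the groups. Computability and the bound $d'\ge d$ follow from Theorem 3.

For the remaining bound, we need two orderings of $1,\dots,r$ such that every nonempty set of $k\le r/2$ numerals has more than $k/100$ runs in at least one of them. This is automatic for $k<100$.

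For $k\geq100$, a $k$-set is determined by the starts of its runs and the partial sums of their lengths. Using $\sum_{i\le t}\binom ni\le(en/t)^t$, the number of $k$-sets with at most $k/100$ runs in a fixed ordering is at most

$$\big((100e)^2r/k\big)^{k/100}.$$

Choose the second ordering uniformly at random. Since $\binom rk\ge(r/k)^k$ and $r/k\geq2$, the expected number of $k$-sets with so few runs in both orderings is at most

$$\Big((100e)^{4/100}(r/k)^{-98/100}\Big)^k<(2/3)^k.$$

The sum over $k\ge100$ is less than 1, so suitable orderings exist.

Let $f$ have $d$ components, which use these two orderings alternately. A set of $k\le r/2$ numerals has at least $\lfloor d/2\rfloor k/100\ge dk/300$ runs in $f$. By Theorem 3, $f$ factorises over $\mathcal M(d',r')$. Descend through largest children until the current set first has size at most $r/2$. Its size exceeds $r/(2r')$, and it has at most $d'$ runs. Hence $d'\ge dr/(600r')$. □

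**Corollary 2.** *$\mathcal L(\mathcal W_3)\subsetneq\mathcal L(\mathcal W_4)\subsetneq\mathcal L(\mathcal W_5)\subsetneq\cdots$, and the union is the class of all multiple context-free languages.*

*Proof.* Let $f=1212\cdots$ have length $k+1$, and put $d=\lceil(k+1)/2\rceil$. The zip $z=12|21|12|\cdots$ of dimension $d$ has longest alternation $d+1\le k+1$. The formalism of dimension $d$ with types $f$ and $z$ is therefore contained in $\mathcal W_{k+1}$, and it is a zipping source.

Since $f$ has rank 2, it factorises over $\mathcal W_k$ only if it is a minor of a type there. It is not, so Theorem 3 gives the strict inclusion. Every grammar has finitely many types, and hence belongs to some $\mathcal W_k$. □

The *degree* of a production is the sum of the dimensions of its nonterminals, counted with multiplicity. The largest degree is the exponent in the standard parsing bound (Seki et al., 1991).

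**Corollary 3.** *For every $d$, some language in $\mathcal L(\mathcal M(d,2))$ has no grammar in which all productions have degree below $3d$.*

*Proof.* The degree of a type is its length plus one, so taking minors cannot increase it. A zip of dimension $d$ has degree $3d$. Apply Theorem 3 to the source consisting of that zip and the target of infinite dimension containing all types of smaller degree. □

## 9 Discussion

Theorem 3 classifies all formalisms of any one finite dimension. As an illustration, take dimension 2 and the binary well-nested types listed by Clark (2021). After adjacent equal symbols are contracted, eight types remain:

$$12,\quad121,\quad1|2,\quad1|12,\quad12|2,\quad1|21,\quad12|1,\quad12|21.$$

In the minor order, $12$ is least and $12|21$ is greatest. The type $1|2$ is below every other type with a bar, and $121$ is below $1|21$ and $12|1$. There are no further relations. This order has 24 downward closed sets, including the empty one. With non-branching productions unrestricted, the subsets of Clark's binary types therefore define exactly 24 classes of languages.

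Theorem 1 also explains the prominence of copying and mirroring in arguments about generative capacity. Whenever a finite formalism fails to include another, a copy language witnesses the failure.

**Language acquisition.** We have not given a new learner. The results concern the choice of hypothesis space, which Clark's learner takes as input. Under the conditions of Theorem 3, a space that is adequate for all the string languages of a formalism also contains grammars with the right constituents and probabilities. By Theorem 2, the defect of an inadequate finite formalism cannot be repaired by adding nonterminals. These are statements about whole formalisms: the languages that witness them are artificial, and a particular natural language may provide less evidence.

**Future work.** Outside the three conditions of section 8, we do not know whether inclusion between finite formalisms is decidable, or whether it always allows probabilities to be preserved exactly. Our formalisms also exclude copying productions, and place no restriction other than dimension on non-branching productions. The latter freedom is used in Lemma 2, so removing it would need a further argument.

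**Conclusion.** For the formalisms considered here, the class of string languages determines the class of linked languages. At a fixed finite dimension it also determines the production types up to factorisation. In that setting, every weak equivalence between formalisms can be realised by transformations that keep all constituents and all probabilities.
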